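\documentclass[12pt,twoside]{article}
\usepackage{latexsym,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\vskip 1ex}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{\vskip 2mm\bf\Large\hrule height5pt \vskip 4mm
Nearly Rational Agents Have World Models,\\ at a Cost Linear in the Horizon
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far approximate internal consistency forces a
reinforcement learning agent to act on a probabilistic model of its
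environment. The agent is any map from reward functions to action
trees. We assume only that no revision of $k\geq 3$ of its decisions
is sure to gain more than $\eps$. With $A$ actions and horizon $T$,
there is then a single environment in which all of its decisions have
regret $O(\eps(1+(T-1)\ln A/\ln k))$, however many percepts there are.
The bound is sharp up to an absolute constant, and we find the sharp
bound for every summable discount sequence. Thus three decisions
suffice to force a world model, while two do not. On the other hand,
an agent can be nearly consistent on every set of exponentially many
tasks and still, in each environment, fail almost completely at some
task. The proof combines the beliefs attached to different action
trees by sorting the trees.
\def\contentsname{\centering\normalsize Contents}\setcounter{tocdepth}{1}
{\parskip=-2.7ex\tableofcontents}
\end{abstract}

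\newpage
\section{Introduction}

We ask whether an agent whose decisions are nearly consistent with
each other must act as if it had a model of the world. The agent is a
black box that is handed a reward function, called a contract, and
returns a policy. We see no preference relation and we do not assume
that the agent performs well in any particular environment.

The derivation of probabilities from consistency goes back to
\cite{Ram31,deF37,Sav54}. Sunehag and Hutter \cite{SH11} brought it to
reinforcement learning, with the aim of showing that a probabilistic
model is necessary for a rational agent. They regard a sequence of
decisions as one choice of an action tree and obtain a belief for each
tree. Their axioms are exact, and repeated use of them excludes a sure
loss on any number of contracts. A real agent obeys such axioms only
up to an error, which is paid again at every use. Since there are
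exponentially many histories, it is not clear that anything of the
conclusion survives. We assume the following.
\begin{enumerate}
\item Completeness: The agent chooses an action tree for every
contract with rewards in $[0,1]$;
\item Rationality on $k$ contracts: No revision of $k$ of its
decisions has an average gain above $\eps$ in every deterministic
environment.
\end{enumerate}
For $k\geq3$, $A$ actions and horizon $T$, we prove that in some
stochastic environment every decision of the agent is within
\[
 C\eps\Big(1+\frac{(T-1)\ln A}{\ln k}\Big)
\]
of optimal, where $C$ is an absolute constant and the total reward is
normalized to $[0,1]$. We also prove that this is best possible up to
the constant, until it reaches the trivial bound $1$. Theorem
\ref{thm:main} gives the answer for an arbitrary discount sequence.

A recent line of work shows that competent agents contain world models
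\cite{RABE25}, also under partial observability
\cite{Cif26,Nay26,GY26}. There one is given an environment in which
the agent has small regret on a family of goals, and the problem is to
recover that environment. Here the existence of such an environment is
the conclusion. Approximate versions of the classical axioms are
studied in \cite{CE25}, where the bounds for risk and uncertainty
either grow with the number of outcomes or need control of violations
at arbitrarily large stakes. The largest sure loss is a standard
measure of incoherence \cite{SSK02} and has been applied to language
models \cite{AS26}. If there is no limit on the number of bets, linear
programming duality turns it into a distance from a probabilistic
belief. Our question is what a bounded number of decisions can reveal.

For a single passive event, the essential answer is the theorem of
Kalton and Roberts \cite{KR83} on nearly additive set functions. This
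is the closest earlier result and we use it as a tool. It gives a
belief for each action tree with error $O(\eps)$ at any horizon. These
beliefs may depend on the whole policy, as they do in evidential
decision theory \cite{ELH15}. A world model must make each percept
depend only on the past, and it is this requirement that costs the
horizon. Comparing every tree with all fixed action sequences would
lose a factor $A^{T-1}$. We lose only its logarithm by observing that
action trees can be sorted. The sorting scheme is the tournament of
Leighton and Plaxton \cite{LP98}, whose recursion also governs the
polarization of erasure channels \cite{Ari09,PU19}. Our lower bound
turns Ribe's logarithmic quasi-linear functional on $\ell^1$
\cite{Rib79} into an agent.

Section \ref{two} sets up the decision problem, states the main
theorem and extracts prices from decisions. In Section \ref{three} we
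build the world model. In Section \ref{four} we construct agents which
show that no better one need exist.

\section{Rational Decisions for Choosing Action Trees}\label{two}

At time $t$ the agent takes an action $a_t$ from a finite set $\cA$
with $A\geq2$ elements and receives a percept $j_t$ from a finite set
$\cJ$. The set of histories $h_t=a_1j_1\ldots a_tj_t$ is denoted by
$H_t$. We fix discounts $\gamma_t\geq0$ with $\sum_{t\geq1}\gamma_t=1$
and let $\Gamma_t=\sum_{s\geq t}\gamma_s$. The choice $\gamma_T=1$ is
the case of horizon $T$ with a payoff that depends on the whole
history.

\begin{definition}[Environment, Policy, Action Tree]
An environment $\nu$ specifies probabilities $\nu(j|ha)$ for the next
percept, and a policy $\sigma$ specifies probabilities $\sigma(a|h)$
for the next action. We identify them with the functions $\nu(h)$ and
$\sigma(h)$ obtained by multiplying these probabilities along $h$. An
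action tree is a deterministic policy $\pi$, so that $\pi(h)=1$ if $h$
follows $\pi$ and $\pi(h)=0$ otherwise.
\end{definition}

\begin{definition}[Contract, Decision Maker, Regret]
A contract is a function $x$ from nonempty histories to $[0,1]$. Its
value is
\[
 V_\nu^\sigma(x)=\sum_{t\geq1}\gamma_t\sum_{h\in H_t}\sigma(h)\nu(h)x(h).
\]
A decision maker is any map $D$ from contracts to action trees. Its
regret is $R_\nu(x)=\max_\sigma V_\nu^\sigma(x)-V_\nu^{D(x)}(x)$.
\end{definition}

A function $\sigma\geq0$ with $\sigma(\emptyset)=1$ is a policy exactly
when $\sigma(haj)$ does not depend on $j$ and
$\sum_a\sigma(haj)=\sigma(h)$. Environments are similarly described by
$\sum_j\nu(haj)=\nu(h)$. Both sets are therefore convex and compact
under pointwise convergence, and $V$ is continuous and affine in each
of $\sigma$ and $\nu$. Making an independent draw at every node shows
that a policy is a mixture of action trees \cite{Kuh53} and that an
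environment is a mixture of deterministic environments.

\begin{definition}[Rationality on $k$ contracts]\label{def:rat}
$D$ is $(k,\eps)$-rational if for all contracts $x_1,\ldots,x_k$,
policies $\sigma_1,\ldots,\sigma_k$ and weights $\lambda_i\geq0$ with
sum $1$, there is a deterministic environment $\mu$ such that
\[
 \sum_{i=1}^k\lambda_i\big(V_\mu^{\sigma_i}(x_i)-V_\mu^{D(x_i)}(x_i)\big)\leq\eps .
\]
\end{definition}

We will use the minimax theorem \cite{Fan53} in the following form.
\emph{Consider a family of continuous convex functions on a compact
convex set. If every finite convex combination of them has minimum at
most $b$, then at some point all of them are at most $b$.} A first
consequence is a version of the familiar equivalence between
undominated and Bayesian decisions.

\begin{lemma}[Local explanations]\label{lem:local}
$D$ is $(k,\eps)$-rational if and only if for any $x_1,\ldots,x_k$
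there is an environment $\nu$ with $R_\nu(x_i)\leq\eps$ for all $i$.
\end{lemma}
\begin{proof}
If $\nu$ exists, the inequality in Definition \ref{def:rat} holds in
$\nu$ and hence in one of the deterministic environments of which
$\nu$ is a mixture. Conversely, apply the minimax theorem to the
functions $\nu\mapsto V_\nu^\sigma(x_i)-V_\nu^{D(x_i)}(x_i)$, indexed
by $i$ and $\sigma$. Since the policies form a convex set, their
convex combinations have the form in Definition \ref{def:rat}.
\end{proof}

\subsection{World Models}

The environment in Lemma \ref{lem:local} may change with the $k$
contracts. A world model has to serve for all contracts at once.

\begin{definition}[Model error]
The model error of $D$ is $\Delta(D)=\min_\xi\sup_xR_\xi(x)$, where
$\xi$ ranges over all environments.
\end{definition}
The minimum is attained since the supremum is lower semicontinuous in
$\xi$.

\begin{theorem}[Existence of a world model]\label{thm:main}
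There is an absolute constant $C$ with the following property. For any
discount sequence, any $k\geq3$ and any $\eps\geq0$, let
\[
 n_T=1+\frac{(T-1)\ln A}{\ln k},\qquad
 B(\eps)=\sup_{T\geq1}\ \min\{\Gamma_T,\ \eps n_T\}.
\]
\begin{enumerate}
\item Every $(k,\eps)$-rational $D$ has $\Delta(D)\leq C\,B(\eps)$.
\item If $|\cJ|\geq A$, some $(k,\eps)$-rational $D$ has
$\Delta(D)\geq B(\eps)/25$.
\end{enumerate}
\end{theorem}
The two parts are proved in Sections \ref{three} and \ref{four}.
Evaluating $B$ gives the following special cases.

\begin{corollary}[Rates]\label{cor:rates}
Let $|\cJ|\geq A$ and $k\geq3$. For horizon $T$, the worst model error
of a $(k,\eps)$-rational decision maker is
$\Theta(\min\{1,\eps n_T\})$. For fixed $A$ and $k$, it is
\begin{enumerate}
\item $\Theta\big(\frac{\eps}{1-\gamma}\ln\frac{1-\gamma}{\eps}\big)$
if $\gamma_t=(1-\gamma)\gamma^{t-1}$, $\frac12\leq\gamma<1$ and
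$0<\eps\leq\frac{1-\gamma}{2}$;
\item $\Theta(\sqrt\eps)$ if $\gamma_t=\frac1{t(t+1)}$ and $\eps\leq1$.
\end{enumerate}
\end{corollary}
In particular, a guarantee of $O(\eps)$ that is uniform in the horizon
holds exactly when $k\geq A^{\Omega(T-1)}$.

\subsection{Prices}

We elicit values by letting the agent choose between a gamble and a
sure reward. This is the betting device of \cite{Ram31,deF37}, and
similar threshold tests are used in \cite{RABE25,Nay26}.

\begin{definition}[Test, Price]
For an action tree $\pi$, a contract $x$ and $c\in[0,1]$, the test
$z(\pi,x,c)$ is the contract that pays $\pi(h)x(h)$ if $h$ begins with
the first action of $\pi$, and pays $c$ otherwise. We say that $D$
buys if $D(z)$ begins with that action. The price $f(\pi,x)$ is the
supremum of the $c$ at which $D$ buys, or $0$ if there is none.
\end{definition}

In an environment $\nu$, a tree that buys earns at most
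$V_\nu^\pi(x)$, the tree $\pi$ earns exactly that, and a tree that
does not buy earns $c$. Hence
\begin{equation}\label{eq:test}
 R_\nu(z)\geq
 \begin{cases}c-V_\nu^\pi(x)&\text{if $D$ buys,}\\
 V_\nu^\pi(x)-c&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}[Consistency of prices]\label{lem:price}
Let $D$ be $(k,\eps)$-rational. Any $k$ conditions, each of one of the
forms
\[
 R_\nu(x)\leq\eps,\qquad V_\nu^\pi(x)\geq f(\pi,x)-\eps,\qquad
 V_\nu^\pi(x)\leq f(\pi,x)+\eps,
\]
hold in a common environment $\nu$. If an identity
$\sum_ic_iV_\nu^{\pi_i}(x_i)=0$ with at most $k$ terms holds for all
$\nu$, then
\begin{equation}\label{eq:lin}
 \Big|\sum_ic_if(\pi_i,x_i)\Big|\leq\eps\sum_i|c_i|.
\end{equation}
\end{lemma}
\begin{proof}
Relax the last two forms by $\theta>0$. If $f(\pi,x)>0$, then $D$ buys
at some $c\geq f(\pi,x)-\theta$. If $f(\pi,x)+\theta\leq1$, then $D$
does not buy at $c=f(\pi,x)+\theta$. By \eqref{eq:test}, each relaxed
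condition is thus either always true or implied by $R_\nu(z)\leq\eps$
for a single test $z$. Apply Lemma \ref{lem:local} and let
$\theta\to0$, using compactness.

For \eqref{eq:lin}, impose the second form when $c_i>0$ and the third
when $c_i<0$. This gives $\sum c_if(\pi_i,x_i)\leq\eps\sum|c_i|$. Then
reverse all signs.
\end{proof}

\begin{corollary}[Uniqueness and the exact case]
If $\sup_xR_\xi(x)\leq\Delta$, then $|V_\xi^\pi(x)-f(\pi,x)|\leq\Delta$
for all $\pi$ and $x$. A decision maker is $(3,0)$-rational if and
only if all its decisions are optimal in one environment $\xi$. In
that case $\xi$ is unique on $H_t$ whenever $\Gamma_t>0$.
\end{corollary}
\begin{proof}
The first claim follows from \eqref{eq:test} as in the last proof. The
second is Theorem \ref{thm:main} with $\eps=0$ together with Lemma
\ref{lem:local}. For the third, let $h\in H_t$ follow $\pi$ and let
$x$ be the indicator of $h$ and its extensions. Then
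$\Gamma_t\xi(h)=V_\xi^\pi(x)=f(\pi,x)$.
\end{proof}

\begin{remark}[Learning]
One available policy follows $D(x)$ up to time $t$ and then acts
optimally for $\xi$ conditioned on $h_t$. It gains at most $R_\xi(x)$
in expectation. The model therefore also explains the agent's later
actions, on average, by Bayesian conditioning.
\end{remark}

\begin{example}[Two contracts are not enough]
Let $\cJ=\{0,1,2\}$. Given a contract, let $v(a,j)$ be the best value
available if the history starts with $aj$ and all later percepts are
$0$. Let $D$ choose an $a$ that maximizes the median of $v(a,\cdot)$
and continue so as to attain $v(a,j)$.

For the chosen action, call $j$ good if $v(a,j)$ is at least the
median. For any other action, call $j$ good if $v(a,j)$ is at most the
median. Each action has at least two good percepts, so it has one that
is good for both of two given contracts. Both decisions are optimal in
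the environment that answers each first action with this percept and
then emits zeros. Hence $D$ is $(2,0)$-rational.

However, for a fixed $\pi$ and each $j$, $D$ buys the indicator of
$j_1\neq j$ at every $c<1$. In any environment one of these three bets
is worth at most $2/3$. By \eqref{eq:test}, $\Delta(D)\geq1/3$.
\end{example}

\section{Combining Beliefs across Action Trees}\label{three}

In this section $D$ is $(k,\eps)$-rational with $k\geq3$, and $T$ is a
time with $\Gamma_T>0$. Let $\Omega=H_1\cup\dots\cup H_T$. Until
Section \ref{sec:finish}, trees and policies are restricted to $T$
steps and contracts are functions $\Omega\to[0,1]$. To give them
values and prices, we continue a tree with a fixed action and a
contract by repeating its reward from time $T$. Then
\[
 V_\nu^\sigma(x)=\sum_{t=1}^Tw_t\sum_{h\in H_t}\sigma(h)\nu(h)x(h),
 \qquad w_t=\gamma_t\ \ (t<T),\quad w_T=\Gamma_T .
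\]

\subsection{Beliefs for One Action Tree}

The Kalton--Roberts theorem \cite{KR83} says the following. \emph{If a
real function $\phi$ on an algebra of sets has $\phi(\emptyset)=0$ and
$|\phi(S\cup S')-\phi(S)-\phi(S')|\leq b$ for disjoint $S,S'$, then
there is a finitely additive signed measure $p$ with
$|\phi(S)-p(S)|\leq45b$ for all $S$.} See \cite{HK26} for a smaller
constant.

\begin{lemma}[Beliefs for one tree]\label{lem:one}
For each tree $\pi$ there is an environment $\nu_\pi$ such that
$|f(\pi,x)-V_{\nu_\pi}^\pi(x)|\leq419\eps$ for all $x$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:price} gives $f(\pi,0)\leq\eps$ and
$f(\pi,1)\geq1-\eps$. Put $\phi(S)=f(\pi,1_S)$ for nonempty
$S\subseteq\Omega$ and $\phi(\emptyset)=0$. By \eqref{eq:lin} we may
take $b=3\eps$, so there is a signed measure $p$ with
$|f(\pi,1_S)-p(S)|\leq135\eps$ for all $S$.

Write $p(x)=\sum_hp(h)x(h)$ and $r=\sup_x|f(\pi,x)-p(x)|<\infty$.
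Every contract has the form $x=\frac121_S+\frac12x'$, where
$S=\{x\geq\frac12\}$ and $x'$ is a contract. By \eqref{eq:lin},
$r\leq2\eps+\frac12\cdot135\eps+\frac12r$, that is $r\leq139\eps$.

For each $x$, Lemma \ref{lem:price} now gives $\nu$ with
$p(x)-V_\nu^\pi(x)\leq140\eps$. This expression is linear in $x$, so
by the minimax theorem one $\nu_\pi$ works for all $x$. Applying the
inequality to $1-x$ and using $p(1)\geq1-140\eps$ gives
$V_{\nu_\pi}^\pi(x)-p(x)\leq280\eps$. Finally, $139+280=419$.
\end{proof}

For $h\in H_t$ let $P_\pi(h)=w_t\pi(h)\nu_\pi(h)$. This is a
probability on $\Omega$ that gives mass $w_t$ to $H_t$, and its
expectation is $P_\pi(x)=V_{\nu_\pi}^\pi(x)$. Put $\delta=420\eps$.
For every identity as in Lemma \ref{lem:price} we have
\begin{equation}\label{eq:linP}
 \Big|\sum_ic_iP_{\pi_i}(x_i)\Big|\leq\delta\sum_i|c_i|.
\end{equation}

\subsection{Sorting Action Trees}

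Let $u$ range over percept strings of lengths $1$ to $T$. For $u$ of
length $t$, let $\pi[u]\in\cA^t$ be the actions that $\pi$ takes along
$u$, and let $P_\pi[u]$ be the mass of the resulting history. Order
$\cA^t$ lexicographically.

\begin{definition}[Sorted trees]
Given trees $\pi_1,\ldots,\pi_m$, let $\tau_u$ be the permutation that
sorts $\pi_1[u],\ldots,\pi_m[u]$ increasingly, with ties broken by
index. Define $\pi_{(i)}[u]=\pi_{\tau_u(i)}[u]$.
\end{definition}

Each $\pi_{(i)}$ is again an action tree. Indeed, taking prefixes
preserves the weak lexicographic order. The first $t$ actions of the
$i$th smallest string therefore form the $i$th smallest of the
prefixes of length $t$, and these prefixes depend only on the first
$t-1$ percepts.

\begin{lemma}[Sorting moves beliefs little]\label{lem:sort}
Any two trees satisfy
\begin{equation}\label{eq:pair}
 \sum_{u:\ \pi[u]=\pi'[u]}\big|P_\pi[u]-P_{\pi'}[u]\big|\leq4\delta .
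\end{equation}
If $m=2$ or $2m\leq k$, any $m$ trees satisfy
\begin{equation}\label{eq:sort}
 \sum_{i=1}^m\sum_u\big|P_{\pi_{(i)}}[u]-P_{\pi_{\tau_u(i)}}[u]\big|\leq8m\delta .
\end{equation}
\end{lemma}
\begin{proof}
If all histories in $S$ follow both $\pi$ and $\pi'$, then
$V_\nu^\pi(1_S)=V_\nu^{\pi'}(1_S)$ for all $\nu$. By \eqref{eq:linP},
the positive differences in \eqref{eq:pair} contribute at most
$2\delta$, and so do the negative ones.

For $m=2$, each term of \eqref{eq:sort} occurs in \eqref{eq:pair} for
one of the four pairs $(\pi_{(i)},\pi_{i'})$. The sum is thus at most
$16\delta$.

For $2m\leq k$, mark the pairs $(i,u)$ whose difference is positive.
For each marked pair, put the history made of $\pi_{(i)}[u]$ and $u$
into the sets $S'_i$ and $S_{\tau_u(i)}$. Then
$\sum_iV_\nu^{\pi_{(i)}}(1_{S'_i})=\sum_iV_\nu^{\pi_i}(1_{S_i})$ for
all $\nu$, since each marked pair contributes equally to the two
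sides. By \eqref{eq:linP} the positive differences contribute at most
$2m\delta$. The same argument applies to the negative ones.
\end{proof}

Suppose that $m$ independent trees each satisfy $\pi[u]\leq\alpha$
with probability $p$. Then $\pi_{(i)}[u]\leq\alpha$ has probability
$F_i(p)=\Pr(\mathrm{Bin}(m,p)\geq i)$, and the same holds with strict
inequalities. The next lemma says that sorting pushes such
probabilities towards $0$ and $1$. Estimates of this kind are known
\cite{LP98,Ari09,PU19}, and we include a short proof.

\begin{lemma}[Polarization]\label{lem:polar}
Let $\psi(p)=\sqrt{p(1-p)}$. Put $\lambda=\sqrt3/2$ if $m=2$, and
$\lambda=m^{-1/4}$ if $m\geq2^{20}$. In both cases
\[
 \frac1m\sum_{i=1}^mF_i(p)=p,\qquad
 \frac1m\sum_{i=1}^m\psi(F_i(p))\leq\lambda\psi(p).
\]
\end{lemma}
\begin{proof}
The identity is the formula for the mean of the binomial distribution.
For $m=2$, the Cauchy--Schwarz inequality gives
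\[
 \psi(F_1)+\psi(F_2)=\psi(p)\big(\sqrt{(1-p)(2-p)}+\sqrt{p(1+p)}\big)
 \leq\sqrt3\,\psi(p).
\]
For any $m$, Chebyshev's inequality gives
\[
 \psi(F_i)\leq\sqrt{\min\{F_i,1-F_i\}}
 \leq\frac{\sqrt m\,\psi(p)}{\frac12+|i-\frac12-mp|}.
\]
The reciprocals of the denominators sum to at most
$2\sum_{l=0}^{m-1}(l+\frac12)^{-1}\leq4+2\ln m$, which is at most
$m^{1/4}$ when $m\geq2^{20}$.
\end{proof}

\subsection{Common Weights}

Take $m=\lfloor k/2\rfloor$ if $k\geq2^{21}$ and $m=2$ otherwise. Let
\[
 K=A^{T-1},\qquad n=\Big\lceil\frac{\ln(2K)}{\ln(1/\lambda)}\Big\rceil,
 \qquad\eta=80\delta n .
\]
In both cases $\ln(1/\lambda)\geq\max\{1/7,(\ln k)/102\}$, so
\begin{equation}\label{eq:n}
 n\leq102\,n_T .
\end{equation}

Two random trees may have almost no history in common, and then
\eqref{eq:pair} says little. After $n$ rounds of sorting they overlap
substantially. We carry the original beliefs through the rounds as
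labels and compare them at the end.

\begin{proposition}[Common weights]\label{prop:glue}
There is $g:\Omega\to[0,1]$ such that every tree $\pi$ satisfies
\begin{equation}\label{eq:g}
 \sum_{h\in\Omega}\pi(h)\,|P_\pi(h)-g(h)|\leq\eta .
\end{equation}
\end{proposition}
\begin{proof}
Trees with different first actions share no history in $\Omega$, so we
may fix the first action and consider only trees and histories that
begin with it. By the minimax theorem it suffices, given a
distribution $\cD$ on these trees, to find $g$ for which \eqref{eq:g}
holds in expectation under $\cD$.

Let $\cD'$ be the equal mixture of $\cD$ and the uniform distribution
on the $K$ trees that ignore the percepts. Then
$q(h)=\E_{\cD'}\pi(h)\geq1/(2K)$ for every $h$. Let $\Lambda_h$ be the
law of $P_\pi(h)$ under $\cD'$ conditioned on $\pi(h)=1$. Let $g(h)$
be its mean and let $e(h)$ be the expected distance between two
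independent samples from it. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
 \E_{\cD}\sum_h\pi(h)|P_\pi(h)-g(h)|\leq2\sum_hq(h)e(h).
\end{equation}

A labeled tree is a pair $(\pi,\ell)$, where $\ell$ assigns a number
$\ell[u]$ to each percept string. For words $v$ over $\{1,\ldots,m\}$
we define distributions $\cD_v$ on labeled trees. For the empty word,
draw $\pi$ from $\cD'$ and put $\ell[u]=P_\pi[u]$. Given $\cD_v$, draw
$m$ independent labeled trees $(\pi_i,\ell_i)$ from it, sort them and
put $\ell_{(i)}[u]=\ell_{\tau_u(i)}[u]$. Then $\cD_{vi}$ is the law of
$(\pi_{(i)},\ell_{(i)})$. Write $q_v(h)=\E_{\cD_v}\pi(h)$, and let
$\E_v$ be the uniform average over words of length $n$. We need three
facts.

(a) \emph{If $h$ has percepts $u$ and $q_v(h)>0$, then the law of
$\ell[u]$ under $\cD_v$, given $\pi(h)=1$, is $\Lambda_h$.} This holds
for the empty word. In the induction step, condition on
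$\pi_1[u],\ldots,\pi_m[u]$. These strings determine $\tau_u$. By
independence, each $\ell_i[u]$ still has the law attached to the
history made of $\pi_i[u]$ and $u$. Labels and action strings are
permuted together, so the claim is preserved.

(b) $\E_v\E_{\cD_v}\sum_u|\ell[u]-P_\pi[u]|\leq8\delta n$. The sum is
zero for the empty word. By \eqref{eq:sort} and the triangle
inequality, each round increases its average by at most $8\delta$.

(c) $\E_vq_v(h)^2\geq q(h)/2$. Let $h$ have actions $\alpha$ and
percepts $u$. Let $p_v$ and $p'_v$ be the probabilities under $\cD_v$
of $\pi[u]\leq\alpha$ and $\pi[u]<\alpha$, so that $q_v(h)=p_v-p'_v$.
Lemma \ref{lem:polar} gives $\E_vq_v(h)=q(h)$. Since
$\psi\leq\frac12$, it also gives
$\E_vp_v(1-p_v)\leq\frac12\E_v\psi(p_v)\leq\lambda^n/4$, and likewise
for $p'_v$. Now
\[
 q_v(h)(1-q_v(h))=q_v(h)(1-p_v)+q_v(h)p'_v\leq p_v(1-p_v)+p'_v(1-p'_v).
\]
Hence $q(h)-\E_vq_v(h)^2\leq\lambda^n/2\leq1/(4K)\leq q(h)/2$.

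Finally, draw $(\pi,\ell)$ and $(\pi',\ell')$ independently from
$\cD_v$. By \eqref{eq:pair},
\[
 \sum_{u:\ \pi[u]=\pi'[u]}|\ell[u]-\ell'[u]|\leq4\delta
 +\sum_u|\ell[u]-P_\pi[u]|+\sum_u|\ell'[u]-P_{\pi'}[u]| .
\]
By (a), the left side has expectation $\sum_hq_v(h)^2e(h)$. Averaging
over $v$ and using (b) and (c), we get
$\frac12\sum_hq(h)e(h)\leq4\delta+16\delta n\leq20\delta n$. The right
side of \eqref{eq:jensen} is thus at most $\eta$.
\end{proof}

\subsection{From Weights to an Environment}

The weights $g$ need not come from an environment. Repairing them one
time step after another could cost a further factor of the horizon. We
repair all steps together, using a random product of martingales in
the manner of a Riesz product.

\begin{proposition}[One environment]\label{prop:env}
There is an environment $\xi$ such that
$|P_\pi(x)-V_\xi^\pi(x)|\leq18\eta$ for all $\pi$ and $x$.
\end{proposition}
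\begin{proof}
It suffices to bound $P_\pi(x)-V_\xi^\pi(x)$ from above, since
replacing $x$ by $1-x$ reverses its sign. Take a finitely supported
distribution on pairs $(\pi,x)$. Define the policy
$\sigma(h)=\E\pi(h)$ and a contract $\bar x$ with
$\sigma(h)\bar x(h)=\E\pi(h)x(h)$. Then
$\E V_\nu^\pi(x)=V_\nu^\sigma(\bar x)$. By the minimax theorem we only
have to prove
\begin{equation}\label{eq:goal}
 \E P_\pi(x)\leq\max_\nu V_\nu^\sigma(\bar x)+18\eta .
\end{equation}
Let $Q$ be the law of the history when $\pi$ is drawn and then run in
$\nu_\pi$. By \eqref{eq:g}, every $y:\Omega\to[-1,1]$ satisfies
\begin{equation}\label{eq:Q}
 \Big|\sum_h\sigma(h)g(h)y(h)-\E_Q\sum_tw_ty(h_t)\Big|\leq\eta .
\end{equation}
Using \eqref{eq:g} once more and then \eqref{eq:Q}, we find
\begin{equation}\label{eq:first}
 \E P_\pi(x)\leq\sum_h\sigma(h)g(h)\bar x(h)+\eta
 \leq\E_Q\sum_tw_t\bar x(h_t)+2\eta .
\end{equation}

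\emph{Best-case values.} Put $W=0$ on $H_T$ and, for $h\in H_{t-1}$,
\[
 W(ha)=\max_j\big(w_t\bar x(haj)+W(haj)\big),\qquad
 W(h)=\sum_a\sigma(a|h)W(ha).
\]
Then $W(\emptyset)=\max_\nu V_\nu^\sigma(\bar x)$. Let
$G_t=w_t+\dots+w_T$ and $G_{T+1}=0$. Both $W(ha)$ and $W(h)$ lie in
$[0,G_t]$. The increment $d_t=W(h_{t-1}a_t)-W(h_{t-1})$ does not
depend on $j_t$ and has mean zero under $\sigma(\cdot|h_{t-1})$. It
satisfies
\[
 |d_t|\leq G_t,\qquad w_t\bar x(h_t)+W(h_t)-W(h_{t-1})\leq d_t .
\]

\emph{Bounded martingales.} Divide $\{1,\ldots,T\}$ into the blocks
$\{t:2^{-b-1}<G_t\leq2^{-b}\}$, $b\geq0$, and discard the empty ones.
For $t$ in block $b$, which starts at $t_0$ say, put
\[
 Y_t=\sum_{s=t_0}^tw_s\bar x(h_s)+W(h_t)-W(h_{t_0-1}).
\]
Then $|Y_t|\leq2^{-b}$ and $Y_t\leq d_{t_0}+\dots+d_t$. Let $M_b(h_t)$
be this sum of increments, stopped the first time it is at least
$2^{-b}$. Let $M_b$ be zero before the block and constant after it. We
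have $-2^{-b}\leq M_b\leq2^{1-b}$. Whether or not the sum is stopped,
$M_b(h_T)$ is at least the last $Y_t$ of the block. Adding over the
blocks, we get on every history
\begin{equation}\label{eq:hedge}
 \sum_tw_t\bar x(h_t)\leq W(\emptyset)+\sum_bM_b(h_T).
\end{equation}

\emph{Perturbed policies.} For signs $\zeta_b\in\{-1,1\}$ let
\[
 \sigma^\zeta(h)=\sigma(h)\prod_b\big(1+\zeta_b2^{b-1}M_b(h)\big).
\]
The factors are nonnegative. At each step at most one of them changes,
by an amount that does not depend on the new percept and has mean zero
under $\sigma$. Hence $\sigma^\zeta$ is a policy and thus a mixture of
trees. Since $P_\pi(H_t)=w_t$ for every tree, \eqref{eq:g} shows that
all numbers $c_t\in[-1,1]$ satisfy
\begin{equation}\label{eq:const}
 \sum_tc_t\sum_{h\in H_t}\sigma^\zeta(h)g(h)\leq\sum_tc_tw_t+\eta .
\end{equation}
Let $\beta_{b,t}$ be the fraction of the interval $(G_{t+1},G_t]$ that
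lies in $(2^{-b-2},2^{-b-1}]$, with $\beta_{b,t}=0$ if $w_t=0$. Then
$\sum_b\beta_{b,t}\leq1$ and $\sum_tw_t\beta_{b,t}=2^{-b-2}$. Take
$c_t=\sum_b\zeta_b\beta_{b,t}$ in \eqref{eq:const} and average over
independent uniform signs. The result is
\[
 \sum_h\sigma(h)g(h)y(h)\leq\eta,\quad\text{where}\quad
 y(h_t)=\sum_b\beta_{b,t}2^{b-1}M_b(h_t)\in[-1,1].
\]
If $\beta_{b,t}>0$, then $G_{t+1}<2^{-b-1}$, so block $b$ ends by time
$t$ and $M_b(h_t)=M_b(h_T)$. Therefore
$\sum_tw_ty(h_t)=\frac18\sum_bM_b(h_T)$, and \eqref{eq:Q} gives
$\E_Q\sum_bM_b(h_T)\leq16\eta$. Together with \eqref{eq:first} and
\eqref{eq:hedge}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Explaining All Decisions}\label{sec:finish}

We return to unrestricted trees and contracts and prove the first part
of Theorem \ref{thm:main}.

\begin{proof}
Take $\xi$ from Proposition \ref{prop:env}. Given a contract $x$, let
$\pi=D(x)$ and let $\pi_*$ be an optimal tree for $x$ in $\xi$. A bar
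now denotes restriction to $T$ steps, which changes any value by at
most $\Gamma_{T+1}$. By Lemma \ref{lem:price}, some $\nu$ satisfies
the three conditions
\[
 R_\nu(x)\leq\eps,\qquad
 V_\nu^{\bar\pi_*}(\bar x)\geq f(\bar\pi_*,\bar x)-\eps,\qquad
 V_\nu^{\bar\pi}(\bar x)\leq f(\bar\pi,\bar x)+\eps .
\]
Hence $f(\bar\pi_*,\bar x)-f(\bar\pi,\bar x)\leq3\eps+2\Gamma_{T+1}$.
By Lemma \ref{lem:one} and Proposition \ref{prop:env}, each of these
prices is within $419\eps+18\eta$ of the corresponding value in $\xi$.
Thus $R_\xi(x)\leq4\Gamma_{T+1}+841\eps+36\eta$. By \eqref{eq:n} there
is an absolute constant $C_0$ such that
\[
 \Delta(D)\leq4\Gamma_{T+1}+C_0\,\eps n_T\qquad\text{whenever }\Gamma_T>0 .
\]
If $\eps=0$, the infimum of the right side is zero. If
$B(\eps)\geq1$, the claim is trivial. Otherwise $0<B(\eps)<1$, and we
take the largest $T$ with $\Gamma_T>B(\eps)$. Then
$\Gamma_{T+1}\leq B(\eps)$, and the definition of $B$ forces
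$\eps n_T\leq B(\eps)$. The claim follows with $C=C_0+4$.
\end{proof}

\section{Nearly Rational Agents without World Models}\label{four}

We now construct an agent that believes that the outcome of an action
sequence depends on how likely the agent was to play it. The
dependence is logarithmic. Pooling $2k$ policies changes the logarithm
by at most $\ln 2k$ on average, while its full range is proportional
to the horizon. A few decisions therefore reveal very little of the
dependence.

\begin{theorem}[Hidden incoherence]\label{thm:lower}
Let $l,m\geq1$ and $s\geq lm$ be integers, let $T=s+lm$ and
$\theta\in(0,1]$, and suppose that $\Gamma_T>0$ and
$|\cJ|\geq\max\{A,m+1\}$. There is a decision maker $D$ with
\[
 \Delta(D)\geq\frac{m}{m+1}\,\theta\,\Gamma_T
\]
that is $\big(k,\,6\theta\Gamma_T\frac{\ln k}{l\ln A}\big)$-rational
for every $k\geq3$.
\end{theorem}
\begin{proof}
\emph{The agent.} Number the actions and the percepts from $0$. Put
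$L=A^l$, $K=L^m$ and $N=A^s$, so that $K$ divides $N$. Call a history
live if $a_1=\dots=a_s=0$. Call $\alpha=a_{s+1}\ldots a_T$ its arm,
and identify the arms with the integers modulo $K$. Let $p(r)$ be
$\log_L(1/r)$ clipped to $[0,m]$, with $p(0)=m$.

For a nonnegative function $\rho$ on the arms, define an environment
$\nu[\rho]$ as follows. The first $s$ percepts, called coins, are
independent and uniform on $\{0,\ldots,A-1\}$. On a live history with
arm $\alpha$, the percept $j_T$ is $0$ with probability $1-\theta$ and
otherwise equals $\lfloor p(\rho(\alpha))+Z\rfloor$, where $Z$ is
uniform on $[0,1)$. All other percepts are $0$.

Let $\rho_\sigma(\alpha)$ be the probability that $\sigma$ produces a
live history with arm $\alpha$. It is the same in all these
environments. They differ only in $j_T$, which affects rewards of
total weight $\Gamma_T$. Using the same $Z$ in two of them shows that
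\begin{equation}\label{eq:lip}
 \big|V_{\nu[\rho]}^\sigma(x)-V_{\nu[\rho']}^\sigma(x)\big|
 \leq\theta\Gamma_T\sum_\alpha\rho_\sigma(\alpha)
 \big|p(\rho(\alpha))-p(\rho'(\alpha))\big| .
\end{equation}
Put $F(\sigma,x)=V_{\nu[\rho_\sigma]}^\sigma(x)$, and let $D(x)$ be a
tree that maximizes $F(\cdot,x)$ among trees. It exists by
compactness. Write $\kappa=\theta\Gamma_T/\ln L$.

\emph{Randomizing gains little.} We claim that every policy $\sigma$
satisfies
\begin{equation}\label{eq:pure}
 F(\sigma,x)\leq F(D(x),x)+3\kappa .
\end{equation}
We construct a random tree $\pi$. Draw $U$ uniformly from $(0,1)$.
Consider a node $h\in H_{t-1}$ with $t\leq s$ at which all previous
actions are $0$. Let $\pi$ play $0$ there if $\sigma(h)\sigma(0|h)>U$.
Otherwise draw its action from $\sigma(\cdot|h)$ conditioned on being
nonzero, or arbitrarily if that event is null. At every other node
draw from $\sigma(\cdot|h)$. All draws are independent. Then
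$\E\pi(h)=\sigma(h)$ for all $h$, so
$F(\sigma,x)=\E V^\pi_{\nu[\rho_\sigma]}(x)$. With
$\tilde\rho=\max\{\rho,1/K\}$, \eqref{eq:lip} gives
\begin{equation}\label{eq:logs}
 F(\sigma,x)\leq\E F(\pi,x)+\kappa\,\E\sum_\alpha
 \rho_\pi\Big|\ln\frac{\tilde\rho_\pi}{\tilde\rho_\sigma}\Big| ,
\end{equation}
where we omit the argument $\alpha$.

We use $\ln r\leq r/e$. If $\tilde\rho_\pi<\tilde\rho_\sigma$, then
$\tilde\rho_\sigma=\rho_\sigma$ and the term is at most
$\rho_\sigma/e$. These terms sum to at most $1/e$. If
$\tilde\rho_\pi>\tilde\rho_\sigma$, then $\tilde\rho_\pi=\rho_\pi$ and
the term is at most
\[
 \rho_\pi\ln\frac1U+\frac{U\rho_\pi^2}{e\,\tilde\rho_\sigma}.
\]
Given $U$, the number $\rho_\pi(\alpha)$ is an average of $N$
independent indicators, one for each coin string. The tree stays live
only on strings where $\sigma$ does so with probability above $U$.
Hence the conditional mean $\rho^U$ of $\rho_\pi$ is at most
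$\rho_\sigma/U$. Since $1/N\leq\tilde\rho_\sigma$,
\[
 \E[\rho_\pi^2\,|\,U]\leq\rho^U(\rho^U+1/N)\leq2\rho^U\tilde\rho_\sigma/U .
\]
These terms therefore contribute at most $\E\ln(1/U)+2/e=1+2/e$. As
$1+3/e<3$, \eqref{eq:logs} implies \eqref{eq:pure}.

\emph{Rationality.} Given $x_1,\ldots,x_k$ and
$\sigma_1,\ldots,\sigma_k$, let
$\bar\rho=\sum_i(\rho_{\sigma_i}+\rho_{D(x_i)})$ and
$\nu=\nu[\bar\rho]$. Let $\sigma$ be one of these $2k$ policies and
put $r=\sum_\alpha\rho_\sigma(\alpha)\leq1$. By \eqref{eq:lip} and
Jensen's inequality, for every $x$,
\[
 |V_\nu^\sigma(x)-F(\sigma,x)|
 \leq\kappa\sum_\alpha\rho_\sigma\ln\frac{\bar\rho}{\rho_\sigma}
 \leq\kappa\,r\ln\frac{2k}r\leq\kappa\ln2k ,
\]
where terms of zero weight are zero. With \eqref{eq:pure} we obtain,
for every $i$,
\[
 V_\nu^{\sigma_i}(x_i)-V_\nu^{D(x_i)}(x_i)\leq\kappa(3+2\ln2k)\leq6\kappa\ln k .
\]
Any weighted average of these inequalities also holds in one of the
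deterministic environments of which $\nu$ is a mixture. This is the
claimed rationality.

\emph{Model error.} Read the first $s$ percepts, reduced modulo $A$,
as the digits of a number $y\in\{0,\ldots,N-1\}$. For $0\leq i\leq m$
and an arm $b$, let $\pi_{i,b}$ play $0$ for $s$ steps, then the arm
$b+(y\bmod L^i)$, and then $0$ forever. Let $x_i$ pay $1$ from time
$T$ on if $j_T=i$, and nothing otherwise. The function
$\rho_{\pi_{i,b}}$ equals $L^{-i}$ on its support, and $p(L^{-i})=i$.
Hence $F(\pi_{i,b},x_i)$ is $\Gamma_T$ for $i=0$ and $\theta\Gamma_T$
for $i\geq1$.

The uniform mixture of the $\pi_{i,b}$ over $b$ is the same policy
$\sigma$ for every $i$, since it plays a uniform arm whatever the
percepts are. Every environment $\xi$ has
$\sum_iV_\xi^\sigma(x_i)\leq\Gamma_T$. Averaging over $i$ and $b$, we
find a pair with
\[
 F(\pi_{i,b},x_i)-V_\xi^{\pi_{i,b}}(x_i)\geq\frac{m\theta\Gamma_T}{m+1}.
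\]
Since $D$ maximizes $F$, it buys in the test $z(\pi_{i,b},x_i,c)$ for
every $c<F(\pi_{i,b},x_i)$. The bound on $\Delta(D)$ now follows from
\eqref{eq:test}.
\end{proof}

\subsection{Sharpness}

We can now prove the second part of Theorem \ref{thm:main}.

\begin{proof}
We may assume $\eps>0$. Consider the contract that always pays
$\min\{1,\eps\}$ if $a_1=0$ and pays nothing otherwise. Let $D_0$
choose $a_1\neq0$ on this contract and act optimally for one fixed
environment on all others. Then $D_0$ is $(k,\eps)$-rational and
$\Delta(D_0)=\min\{1,\eps\}$.

Since $\Gamma_T\to0$, the supremum defining $B(\eps)$ is attained at
some $T$, and $\Gamma_T>0$ there. If $T=1$ we are done. Otherwise
apply Theorem \ref{thm:lower} with $m=1$, $l=\lfloor T/2\rfloor$,
$s=\lceil T/2\rceil$ and
\[
 \theta=\min\Big\{1,\frac{\eps(n_T-1)}{12\,\Gamma_T}\Big\}.
\]
As $l\geq(T-1)/2$, the resulting $D$ is $(k,\eps)$-rational, and
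$\Delta(D)\geq\frac1{24}\min\{\Gamma_T,\eps(n_T-1)\}$. Therefore
\[
 B(\eps)\leq\min\{1,\eps\}+\min\{\Gamma_T,\eps(n_T-1)\}
 \leq\Delta(D_0)+24\Delta(D),
\]
and one of $D_0$ and $D$ has model error at least $B(\eps)/25$.
\end{proof}

With more percepts, the failure can be almost total.

\begin{corollary}[No useful model]
Let $0<\eps<1$ and $|\cJ|\geq\max\{A,\lceil1/\eps\rceil+1\}$. For
every sufficiently large horizon $T$ there is a decision maker with
$\Delta(D)\geq1-\eps$ that is $(k,\eps)$-rational for all
$3\leq k\leq A^{\eps^2T/48}$.
\end{corollary}
\begin{proof}
In Theorem \ref{thm:lower} take $\theta=1$,
$m=\lceil1/\eps\rceil\leq2/\eps$, $l=\lfloor T/(2m)\rfloor$ and
$s=T-lm$. For $T\geq2m$ we have $l\geq T/(4m)\geq\eps T/8$, so
$6\ln k/(l\ln A)\leq\eps$. Also $m/(m+1)\geq1-\eps$.
\end{proof}

\section{Conclusions}

A complete decision maker whose decisions are nearly consistent three
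at a time is nearly Bayes-optimal for one environment, as long as the
inconsistency is small compared with the inverse of the horizon. We
determined the worst-case error up to an absolute constant for every
discount sequence and every number of decisions compared, provided
there are at least as many percepts as actions. The upper bound holds
for any finite number of percepts. The horizon enters when beliefs
about different policies have to be explained by the same environment,
and removing it takes comparisons among exponentially many decisions.

The constant that our proof gives is large and we have not tried to
improve it. The model is obtained from minimax arguments, so the proof
does not provide an efficient way of finding it. We have also assumed
that the decision maker returns action trees, and the corresponding
rate for decision makers that randomize is left open.

\end{document}
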